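\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\veps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diam}{diam}

\title{A Short Convergence Proof for Semismooth Newton Coordinate Descent
in Penalized Huber Loss Regression and Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the convergence theorem of Yi and Huang for
semismooth Newton coordinate descent (SNCD). It needs no calculus of Newton
derivatives and quotes no convergence theorem, either for coordinate descent
or for Newton's method. We use only convexity and the fact that the optimality
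conditions have finitely many affine pieces. The argument covers degenerate
solutions, and it shows in addition that every coordinate problem is solved in
finitely many steps and that the rate is linear. The original statement leaves
open the initial subgradient and the number of Newton steps per coordinate.
Two examples show that it would be false if either were arbitrary.
\end{abstract}

\section{Introduction}

Suppose that responses and covariates are related by
\[
y_i=\beta_0+x_i^\top\beta+\veps_i,\qquad i=1,\dots,n,
\]
where $\beta\in\mathbb R^p$ is sparse and the errors may have heavy tails.
A robust estimate of $\theta=(\beta_0,\beta)$ is obtained by minimizing
\begin{equation}\label{huber}
f(\theta)=\frac1n\sum_i h_\gamma(r_i)
+\lambda\Big\{\alpha\|\beta\|_1+\frac{1-\alpha}{2}\|\beta\|_2^2\Big\},
\qquad r_i=y_i-\beta_0-x_i^\top\beta .
\end{equation}
Here $\lambda>0$ and $0<\alpha<1$. The Huber loss $h_\gamma(t)$, with
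$\gamma>0$, equals $t^2/(2\gamma)$ for $|t|\le\gamma$ and $|t|-\gamma/2$
otherwise. We call observation $i$ an \emph{inlier} at $\theta$ if
$|r_i|\le\gamma$, and an \emph{outlier} if not.

\citet{YH} introduced SNCD for this problem. It visits the coordinates in turn
and solves the optimality conditions of each by the semismooth Newton algorithm
(SNA). Their main result, Theorem 2.2 in the arXiv numbering used here, says
that SNCD converges to a global minimizer if the initial level set has small
diameter and each of its points has an inlier. Their argument combines the
theorem of \citet{Tseng} on coordinate descent with the local theorem of
\citet{CNQ} on SNA, applied through a calculus of Newton derivatives.

Later work has analyzed other coordinate updates. \citet{KLB} minimize along
each coordinate by sorting breakpoints and give an $O(1/k)$ bound.
\citet{Du} treat a constrained, smoothed quantile problem by majorization, and
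obtain local convergence when the solution avoids all breakpoints and a
spectral condition holds. Neither result covers the Newton steps of SNCD.

In this paper we prove the theorem directly, in three steps, each of which has
a classical source. Strong convexity on the level set handles the outer loop,
by the usual pairing of sufficient decrease with an error bound \citep{LT}.
The Newton iterates stay near the solution because every nearby affine piece
of the equations vanishes there; this is the mechanism behind one-step
termination results such as that of \citet{FK}. Finally, the Newton iterates
cannot cycle. The idea of excluding two points that jump over each other, by
comparing an intermediate slope with the sum of the two end slopes, comes from
the theory of the scalar Newton method
\citep{Kahan79,Kahan16,TP}. Our contribution is to notice that the Huber loss
has this property near the solution and to carry the argument through the
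updates of the subgradient. None of these works is needed to check the proof.

Section \ref{sec:huber} describes the algorithm and contains the whole proof.
Section \ref{sec:quantile} transfers it to quantile regression.
Section \ref{sec:examples} shows why the two details left open in the original
statement must be fixed. The appendices give a short proof of the companion
results on SNA for the full system and verify one of the examples.

\section{Convergence of SNCD for Penalized Huber Loss Regression}
\label{sec:huber}

\subsection{Background on Piecewise Affine Equations}

Put $\kappa=\lambda\alpha$ and $\mu=\lambda(1-\alpha)$, and write
$f=g+\kappa\|\beta\|_1$. The function $f$ is convex and coercive, and
$\nabla g$ is Lipschitz, with constant $K$, say. Let
$S(u)=\sgn(u)(|u|-1)_+$. For $w=(\theta,s)$ with $s\in\mathbb R^p$, set
$u_j=\beta_j+s_j$ and
\[
F_0(w)=\partial_0g(\theta),\qquad
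F_j(w)=\big(\partial_jg(\theta)+\kappa s_j,\ \beta_j-S(u_j)\big),
\quad j=1,\dots,p.
\]
The equation $\beta_j=S(u_j)$ says that $s_j\in\partial|\beta_j|$. So
$F=(F_0,\dots,F_p)=0$ is the optimality system of \eqref{huber}.

Each $r_i$ lies in one of $(-\infty,-\gamma)$, $[-\gamma,\gamma]$,
$(\gamma,\infty)$, and each $u_j$ in one of $(-\infty,-1)$, $[-1,1]$,
$(1,\infty)$. The functions $h_\gamma'$ and $S$ are affine on the closures of
these intervals. Let $F^w$ be the affine map obtained from $F$ by keeping the
formulas in force at $w$. Then $F^w(w)=F(w)$, and there are only finitely many
maps $F^w$. The corresponding Hessian of $g$ is
\[
H(\theta)=\frac1{n\gamma}\sum_{i\text{ inlier}}z_iz_i^\top
+\mu\,\mathrm{diag}(0,1,\dots,1),\qquad z_i=(1,x_i^\top)^\top .
\]
If $i$ is an inlier, then
$e^\top He\ge(z_i^\top e)^2/(n\gamma)+\mu\sum_{j\ge1}e_j^2>0$ for $e\ne0$.
Since $H$ takes finitely many values, there is an $m>0$ such that
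\begin{equation}\label{pd}
H(\theta)\succeq mI\quad\text{whenever $\theta$ has an inlier.}
\end{equation}

Now fix a point $\bar w$. A closed interval that misses a number lies at a
positive distance from it. Hence, for all $w$ in a small cube centered at
$\bar w$,
\begin{equation}\label{near}
\begin{gathered}
\text{each $r_i(\bar w)$ and $u_j(\bar w)$ lies in the closure of the
interval}\\
\text{that contains $r_i(w)$ or $u_j(w)$, respectively.}
\end{gathered}
\end{equation}
For such $w$ we have $F^w(\bar w)=F(\bar w)$.

\subsection{Algorithm}

\subsubsection{Description}

Block $0$ is $\beta_0$, and block $j\ge1$ is the pair $(\beta_j,s_j)$.
A \emph{Newton step} on block $j$ at $w$ solves $F_j^w=0$ for that block,
with all other variables frozen. With $d=H_{jj}(\theta)$, it is
$\beta_0\leftarrow\beta_0-\partial_0g/d$ for $j=0$, and otherwise
\begin{equation}\label{step}
(\beta_j,s_j)\leftarrow
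\begin{cases}
\big(\beta_j-(\partial_jg+\kappa\sgn u_j)/d,\ \sgn u_j\big),&|u_j|>1,\\
\big(0,\ (d\beta_j-\partial_jg)/\kappa\big),&|u_j|\le1.
\end{cases}
\end{equation}
These are the updates of \citet{YH}. A sweep of SNCD visits the blocks
$0,1,\dots,p$ and solves $F_j=0$ at each by repeating the Newton step. This is
the algorithm to which their convergence argument applies, since that argument
treats each visit as an exact coordinate minimization. We also examine the
variant that takes a single step per visit.

Write $(\theta^k,s^k)$ for the state after $k$ sweeps. The original theorem
does not specify $s^0$, although its proof asks each Newton iteration to start
near its solution. The choice that $F$ itself suggests is
\begin{equation}\label{init}
s_j^0=-\partial_jg(\theta^0)/\kappa,\qquad j=1,\dots,p.
\end{equation}
We allow this choice, and also any $s^0$ near the optimal subgradient.

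\subsubsection{Convergence}\label{sec:proof}

Let $\cL=\{\theta:f(\theta)\le f(\theta^0)\}$, and assume that every point of
$\cL$ has an inlier.

\paragraph{Step 1: solving the blocks gives convergence.}
Along a segment in $\cL$ with direction $e$, the function $g$ is $C^1$ and
piecewise quadratic, with second derivative $e^\top He$. Thus \eqref{pd} gives
\begin{equation}\label{sc}
f(\theta')\ge f(\theta)+v^\top(\theta'-\theta)
+\tfrac m2\|\theta'-\theta\|_2^2,
\qquad \theta,\theta'\in\cL,\ v\in\partial f(\theta).
\end{equation}
In particular $f$ has a unique minimizer $\widehat\theta$, and $F$ has a
unique root $\widehat w=(\widehat\theta,\widehat s)$.
Put $\Delta_k=f(\theta^k)-f(\widehat\theta)$.

Once block $j$ is solved, $f$ has a subgradient whose $j$th entry is zero.
The new point therefore minimizes $f$ along coordinate $j$ and lies in $\cL$.
By \eqref{sc}, $f$ has dropped by at least $m/2$ times the squared change in
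$\beta_j$. Summing over a sweep,
\[
\Delta_k-\Delta_{k+1}\ge\tfrac m2\|\theta^{k+1}-\theta^k\|_2^2 .
\]
After the sweep, $v=\nabla g(\theta^{k+1})+\kappa(0,s^{k+1})$ belongs to
$\partial f(\theta^{k+1})$. Its $j$th entry was zero when block $j$ was
solved, so $|v_j|\le K\|\theta^{k+1}-\theta^k\|_2$. Taking
$\theta=\theta^{k+1}$ and $\theta'=\widehat\theta$ in \eqref{sc}, we get
\[
\Delta_{k+1}\le\frac{\|v\|_2^2}{2m}\le q(\Delta_k-\Delta_{k+1}),
\qquad q=(p+1)K^2/m^2 .
\]
Hence $\Delta_{k+1}\le\frac q{1+q}\Delta_k$. Since
$\frac m2\|\theta-\widehat\theta\|_2^2\le f(\theta)-f(\widehat\theta)$ on
$\cL$, the points reached after each visit converge linearly to
$\widehat\theta$. The values $s_j=-\partial_jg/\kappa$ computed at those
points then converge linearly to $\widehat s_j$.

\paragraph{Step 2: the Newton steps are defined and stay near $\widehat w$.}
Choose a cube $U=\{w:\|w-\widehat w\|_\infty\le\rho\}$, with $\rho>0$, on
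which \eqref{near} holds for $\bar w=\widehat w$. Then
$F^w(\widehat w)=0$ for all $w\in U$. Suppose that a visit to block $j$
begins with coefficients in $\cL$, and let $w=(\theta,s)\in U$ be an iterate
of this visit.

First, $d>0$. For $j\ge1$ we have $d\ge\mu$. If $j=0$ and $d=0$, there is no
inlier, so $F_0^w$ is constant and equal to $F_0^w(\widehat w)=0$. Then
$\theta$ minimizes $f$ along the line being searched. This puts $\theta$ in
$\cL$, contrary to the assumption.

So $F_j^w=0$ has a unique solution in block $j$. It is an affine function of
the frozen coefficients $(\beta_l)_{l\ne j}$, and it equals block $j$ of
$\widehat w$ when these equal $(\widehat\beta_l)_{l\ne j}$. Only finitely many
such functions occur, over all blocks and all pieces; let $C$ be a common
Lipschitz constant. The frozen coefficients are those of a point of $\cL$, so
the new block lies within $C\diam\cL$ of block $j$ of $\widehat w$.

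Assume from now on that
\[
\diam\cL\le\delta:=\rho/\max(1,C,K/\kappa),\qquad
\|s^0-\widehat s\|_\infty\le\rho .
\]
For the choice \eqref{init}, the second condition follows from the first.
The starting point is in $U$, and by Step 1 each completed visit ends with
coefficients in $\cL$. By induction, all Newton iterates lie in $U$.

\paragraph{Step 3: each visit ends after finitely many Newton steps.}
Fix a visit to block $j$, and regard $d$ and $\partial_jg$ as functions of
$t=\beta_j$. Put $\varphi=\partial_0g$ if $j=0$ and
$\varphi=\partial_jg+\kappa$ otherwise, and let $N(t)=t-\varphi(t)/d(t)$.
We claim that no two values $a<b$ taken by $t$ satisfy
\begin{equation}\label{swap}
N(a)\ge b\quad\text{and}\quad N(b)\le a .
\end{equation}
By \eqref{near}, a residual cannot be below $-\gamma$ at one point of $U$ and
above $\gamma$ at another. An outlier at both $a$ and $b$ is therefore an
outlier throughout $[a,b]$, which gives $d(t)\le d(a)+d(b)$ on $[a,b]$.
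Near $a$ the inequality is strict, because outliers at $a$ remain outliers and
$d(b)>0$. Integration yields
\[
\varphi(b)-\varphi(a)<\{d(a)+d(b)\}(b-a).
\]
But \eqref{swap} says that $-\varphi(a)\ge d(a)(b-a)$ and
$\varphi(b)\ge d(b)(b-a)$. Adding these gives a contradiction and proves the
claim.

For $j\ge1$, change the sign of the $j$th covariate if necessary so that
$\widehat s_j\ge0$. Then $u_j(\widehat w)\ge0$, and \eqref{near} gives
$u_j\ge-1$ on $U$. So \eqref{step} takes one of two forms:
\begin{equation}\label{forms}
(t,s_j)\leftarrow
\begin{cases}
(N(t),\,1),&t+s_j>1\quad(\text{a \emph{plain} step}),\\
(0,\,1+d(t)N(t)/\kappa),&t+s_j\le1\quad(\text{a \emph{reset}}).
\end{cases}
\end{equation}
For $j=0$ every step is $t\leftarrow N(t)$, and we call it plain.

Suppose that the block is never solved. The output of a step depends only on
the piece $F^w$, so the iterates enter a cycle. The cycle contains no fixed
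point, since a fixed point has $F_j(w)=F_j^w(w)=0$. For $j\ge1$, every state
on the cycle with $t\ne0$ has $s_j=1$; thus plain steps start from $t\ge0$ and
resets from $t\le0$. Moreover, $t$ is not constant on the cycle. If it were,
the whole block would be constant, since \eqref{forms} would give $s_j=1$ for
$t\ne0$ and $s_j=1+d(0)N(0)/\kappa$ for $t=0$.

Take a step that lowers $t$ from some value $b$ to its minimum on the cycle.
A reset never lowers $t$, so this minimum is $N(b)$. Continue until $t$ is
again at least $b$, and let $a$ be the value just before. Then
$N(b)\le a<b$. If the step from $a$ is plain, then $N(a)\ge b$.
If it is a reset, it lands at $0\ge b$, so $b=0$ and $N(0)<0$. In that case
$N(a)<0$ would give $s_j<1$, and the next step would reach
$(0,1+d(0)N(0)/\kappa)$, which is a fixed point. So again $N(a)\ge b$.
In both cases \eqref{swap} holds, which is impossible.

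\medskip
The three steps establish the following theorem.

\begin{theorem}\label{main}
Let $\lambda>0$ and $\alpha\in(0,1)$, and suppose that every point of $\cL$
has an inlier. Then $f$ has a unique minimizer $\widehat\theta$, and there are
$\delta,\rho>0$, depending only on the data and on $\lambda,\alpha,\gamma$,
with the following property. Suppose that $\diam\cL\le\delta$, and that $s^0$
is given by \eqref{init} or satisfies $\|s^0-\widehat s\|_\infty\le\rho$.
Then SNCD solves every block in finitely many Newton steps, and
$(\theta^k,s^k)$ converges linearly to $(\widehat\theta,\widehat s)$.
\end{theorem}

Two further conclusions come with the proof. If the blocks are solved by any
exact method, Step 1 alone gives convergence, with no condition on $\diam\cL$
or $s^0$. If no $|r_i(\widehat w)|$ equals $\gamma$ and no
$|u_j(\widehat w)|$ equals $1$, then \eqref{near} makes $F$ affine on $U$.
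One Newton step then solves each block, so Theorem \ref{main} also holds for
the single-step variant.

\subsection{Comparison with the Existing Proof}

The present argument differs from that of \citet{YH} in three ways.
\begin{itemize}
\item Step 1 replaces the general theorem of \citet{Tseng}, and it also gives
a rate and convergence of the subgradients.
\item The exact identity $F^w(\widehat w)=0$ replaces Newton
differentiability, its calculus, and the theorem of \citet{CNQ}.
\item The theorem of \citet{CNQ} provides a radius of convergence for each
coordinate problem separately. SNCD meets infinitely many such problems, whose
breakpoints may approach their roots, so a common radius needs an argument.
The original proof does not give one. Steps 2 and 3 do.
\end{itemize}

\section{Convergence of SNCD for Penalized Quantile Regression}
\label{sec:quantile}

For a quantile level $\tau\in(0,1)$, \citet{YH} apply SNCD to the smoothed
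objective
\[
f_{HA}(\theta)=\frac1{2n}\sum_i\{h_\gamma(r_i)+(2\tau-1)r_i\}
+\lambda\Big\{\alpha\|\beta\|_1+\frac{1-\alpha}2\|\beta\|_2^2\Big\}.
\]
The function $2f_{HA}$ is \eqref{huber}, with $2\lambda$ in place of
$\lambda$, plus an affine term, which we absorb into $g$. This changes neither
$H$ nor the intervals defining the pieces, and coercivity persists because
$|2\tau-1|<1$. Rescaling an equation does not change its Newton step. Hence
Section \ref{sec:proof} applies word for word, and we obtain their Theorem 3.2
with the same conventions.

\begin{theorem}
Theorem \ref{main} remains true with $f_{HA}$ in place of $f$.
\end{theorem}

\section{Examples}\label{sec:examples}

In both examples the starting point tends to the unique minimizer as
$\veps\downarrow0$, and all observations are inliers near that minimizer.
The hypotheses on $\cL$ therefore hold for small $\veps$, whatever positive
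bound is placed on the diameter.

\begin{example}[The initial subgradient cannot be arbitrary]\label{ex1}
Take $n=2$, $p=1$, $y=(0,0)$, covariate values $1$ and $-1$, $\gamma=10$,
$\lambda=1$ and $\alpha=0.9$. While both observations are inliers,
$g=\beta_0^2/20+\beta_1^2/10$. Start from $\theta^0=(0,\veps)$ and
$s^0=1\in\partial|\veps|$. The intercept stays at $0$, and \eqref{step} moves
$(\beta_1,s_1)$ through
\[
(\veps,1)\to(-4.5,\,1)\to(4.5,\,-1)\to(-4.5,\,1)\to\cdots .
\]
Thus SNCD fails with either single or repeated steps.
\end{example}

\begin{example}[One step per visit is not always enough]\label{ex2}
There is a problem with $n=14$ and $p=7$ on which the single-step variant,
initialized by \eqref{init} arbitrarily near the minimizer, does not converge.
After the first sweep every penalized coefficient alternates forever between
$0$ and $-\veps$, with a period of three sweeps. The minimizer has
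$\widehat\beta_j=0$ and $\widehat s_j=1$ for all $j\ge1$.
Appendix \ref{app:ex} gives the construction.
\end{example}

\section{Discussions}

The convergence theorem for SNCD follows from strong convexity on the level
set, the finiteness of the affine pieces, and one inequality between slopes.
We have proved it for the algorithm analyzed by \citet{YH}, with no
nondegeneracy assumption. Read with an arbitrary initial subgradient, or with
a single Newton step per visit at a degenerate solution, the statement is
false. The examples concern the updates \eqref{step} in exact arithmetic and
make no claim about the package \texttt{hqreg}.

\appendix
\section*{Appendices}

\section{SNA for the Full System}

The same observations prove Theorems B.1 and B.2 of \citet{YH}. Let $J(w)$ be
the matrix of the affine map $F^w$. Up to the order of rows and columns, it is
their Newton derivative.

\begin{theorem}
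For every $\bar w$ and all $w$ near it,
$F(w)-F(\bar w)=J(w)(w-\bar w)$. On the set of points having an inlier,
$J(w)$ is invertible and $J(w)^{-1}$ is uniformly bounded. If all points near
a root $\widehat w$ have an inlier, then the iteration
$w\leftarrow w-J(w)^{-1}F(w)$, started close enough to $\widehat w$, reaches
it in one step.
\end{theorem}

\begin{proof}
The identity holds because $F^w$ agrees with $F$ at $w$ and, by \eqref{near},
at $\bar w$. Suppose that $J(w)(e,e')=0$, with $e\in\mathbb R^{p+1}$ and
$e'\in\mathbb R^p$. Then $He+\kappa(0,e')=0$. The thresholding rows give
$e_j'=0$ if $|u_j|>1$ and $e_j=0$ otherwise. Hence
$e^\top He=-\kappa\sum_{j\ge1}e_je_j'=0$, so $e=0$ by \eqref{pd}, and then
$e'=0$. The inverses are uniformly bounded because there are finitely many.
The last claim is the identity with $\bar w=\widehat w$.
\end{proof}

\section{Proof of the Claims in Example \ref{ex2}}\label{app:ex}

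Let $G$ be the $7\times7$ circulant matrix with first row
$(1,-1,1,-1,1,0,0)$. Its eigenvalues are $(1+\omega^5)/(1+\omega)$ with
$\omega^7=1$, and none is zero. So $B=G^\top G$ is positive definite. It is
circulant, with first row
\[
(c_0,\dots,c_6)=(5,-4,3,-1,-1,3,-4),
\]
and $B\mathbf1=\mathbf1$. Choose $0<\mu<\lambda_{\min}(B)$, $\kappa=50$ and
$\gamma>7\kappa^2/(1-\mu)$; then $\lambda=\kappa+\mu$ and
$\alpha=\kappa/\lambda$. With $R=(B-\mu I)^{1/2}$, take the design matrix and
response
\[
X=\sqrt{7\gamma}\begin{pmatrix}R\\-R\end{pmatrix},\qquad
y=\kappa\sqrt{\frac{7\gamma}{1-\mu}}
\begin{pmatrix}\mathbf1\\-\mathbf1\end{pmatrix}.
\]
All $|y_i|<\gamma$, so near the origin
\[
g(\theta)=\text{const}+\beta_0^2/(2\gamma)+\tfrac12\beta^\top B\beta
-\kappa\mathbf1^\top\beta .
\]
Thus $\widehat\theta=0$ and $\widehat s=\mathbf1$. Start from $\beta_0^0=0$
and $\beta^0=\veps(-1,-1,1,-2,-1,1,-1)$, with $\veps$ small and $s^0$ given by
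\eqref{init}. The intercept never moves. The other updates have the form
\eqref{forms}, with $d=5$ and
\[
N=-\tfrac15\sum_{l\ne j}B_{jl}\beta_l .
\]

Since $|(B\beta^0)_j|\le42\veps<\kappa|\beta_j^0|$, the first update of
coordinate $j$ is plain exactly when $\beta_j^0>0$, that is, for $j=3,6$.
By \eqref{forms}, a later update is plain exactly when $N$ was positive at the
previous update of the same coordinate.

Number the updates of penalized coefficients $k=1,2,\dots$. We claim that
update $k$ writes $-\veps$ if $3\mid k$ and $0$ otherwise, and that it has
$N>0$ exactly when $k\equiv2\pmod3$. In the first sweep the successive values
of $5N/\veps$ are
\[
-17,\ 13,\ -5,\ -12,\ 10,\ -5,\ -5,
\]
so the claim holds for $k\le7$. For $k\ge8$, the other six coefficients were
written by updates $k-1,\dots,k-6$. By induction, $5N/\veps$ equals
\[
c_3+c_6=-5,\qquad c_1+c_4=-5,\qquad c_2+c_5=6
\]
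for $k\equiv0,1,2\pmod3$, respectively. Update $k$ is plain exactly when
$k-7\equiv2\pmod3$, that is, when $3\mid k$, and it then writes $N=-\veps$.
This proves the claim. Since $7\equiv1\pmod3$, each coefficient takes the
value $-\veps$ in one sweep out of every three and $0$ in the other two.
\qed

\end{document}
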